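# Efficient Adversarial Bandits with Unknown Additive Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional bandit optimization becomes tractable when the reward is a sum of terms on disjoint groups of variables. The groups are rarely known, and general-purpose methods with regret guarantees work through all $\binom Dk$ candidate groups of size $k$ among $D$ variables. We show that this search is unnecessary, even against an adaptive adversary. Our algorithm, Splice, follows $M$ experts and competes in every hidden group with the expert that is best for that group. Its regret per group after $n$ rounds is $\tilde O(\mathrm{poly}(k)\sqrt{Mn})$, and a round takes $\tilde O(D^2+DM)$ time for every $k$. For finite alphabets and for Matérn kernels of any smoothness, our approach attains the minimax regret of a learner who knows the groups, up to logarithmic factors. The analysis reduces interactions of every order to pairwise statistics, and pays for reduced exploration with negative regret that has already been earned.

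## 1 Introduction

To optimize a function of many variables from noisy evaluations, we must assume some structure. A common assumption is that the reward is a sum of $m$ terms, each depending on its own group of at most $k$ variables [Kandasamy et al., 2015]. It fits a system made of independent components whose performance is reported as one number. However, we seldom know which variables belong together, and the components may change their behavior while we tune them. Can an efficient learner do as well as one who is told the groups, when the rewards change adversarially?

If the groups were known, we could run one bandit algorithm per group and send the total reward to each. With $q$ values per variable, this gives regret $\tilde O(m\sqrt{q^kn})$, which is optimal up to logarithms.

Unknown groups create three difficulties. Statistically, treating all candidate groups as features multiplies the regret by $D^{\Omega(k)}$, while sparse explore-then-commit methods pay $n^{2/3}$. Computationally, both approaches enumerate the candidates, and an interaction of $k$ variables can be invisible to all lower-order statistics of uniform samples. Finally, an adversary can make a combination of values look poor while its interaction is active, and attractive after the learner has stopped testing it.

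We address all three. Our main result (Theorem 1) holds for groups of any size, and both its regret and its running time are polynomial in all parameters. For finite alphabets it gives regret $\tilde O(m\sqrt{q^kn})$ in time $\tilde O(D^2+Dq^k)$ per round (Corollary 2). An extension covers the standard kernels of Bayesian optimization (Theorem 3).

**Table 1.** Methods for $m$ groups of $k$ variables with $q$ values each. Logarithmic factors are omitted.

| | Regret | Unknown groups | Adversarial | Avoids $\binom Dk$ time |
|---|---|---|---|---|
| One bandit per group | $m\sqrt{q^kn}$ | ✗ | ✓ | ✓ |
| Linear bandit on all candidates | $\sqrt{\binom Dk q^kDn}$ | ✓ | ✓ | ✗ |
| Sparse explore-then-commit | $\mathrm{poly}(m,q^k)\,n^{2/3}$ | ✓ | ✗ | ✗ |
| Splice (ours) | $m\sqrt{q^kn}$ | ✓ | ✓ | ✓ |

## 2 Related Work

Additive Bayesian optimization is usually analyzed for a given decomposition [Kandasamy et al., 2015], and minimax rates are known for univariate components [Cai and Pu, 2022]. In practice, the decomposition is fitted by maximum likelihood or posterior sampling [Wang et al., 2017, Rolland et al., 2018, Han et al., 2021]. Ziomek and Bou-Ammar [2023] point out that these procedures have no correctness guarantee and show that they can be misled. They draw decompositions at random instead, and their regret bound contains the accumulated model mismatch.

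The closest result is due to Tyagi and Gärtner [2013]. They treat a *single* unknown group, with Hölder rewards and an oblivious adversary, by running a bandit algorithm on a small set of actions that covers every candidate group. We also use covering sets [Kleitman and Spencer, 1973]. With several groups, no single member of the set need be good, and the learner must combine different members along boundaries it does not know.

General-purpose tools include adversarial linear bandits [Bubeck et al., 2012] and sparse linear bandits [Hao et al., 2020], which give the middle rows of Table 1. Corralling [Agarwal et al., 2017] pays polynomially in the number of decompositions. Bandits with unknown network interference allow overlapping groups, but observe a separate reward for each unit [Agarwal et al., 2024, Gleich et al., 2026]. To our knowledge, no earlier method attains the known-decomposition rate for several unknown groups under adversarial rewards.

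Several of our ingredients come from elsewhere. Second differences have been used to recover variable partitions of a fixed function [Omidvar et al., 2014, Bogdanov and Wang, 2020]. Integrating a multilinear extension along its diagonal goes back to Owen [1972], and the second-order expansion that we use underlies the Shapley–Taylor index [Sundararajan et al., 2020]. Negative regret compensates for reduced exploration in Auer and Chiang [2016], Bubeck et al. [2017] and Agarwal et al. [2017]. Our base learner combines optimistic estimates [Auer et al., 2002, Bartlett et al., 2008] with fixed share [Herbster and Warmuth, 1998]. For smooth rewards we use local polynomials, as in Liu et al. [2021], and the spanners of Awerbuch and Kleinberg [2008].

## 3 Problem Setting

The action set is a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_D$. Disjoint groups $S_1,\dots,S_m\subset[D]$ of size at most $k\le D$ are fixed in advance. The learner knows $k$ and the horizon $n$, but not $m$ or the groups. In round $t$, an adversary who has seen the past chooses
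$$f_t(x)=\sum_{j=1}^m g_{t,j}(x_{S_j}),\qquad |f_t|\le1 .$$
The learner plays $x_t$ and observes one number $y_t$. Given the past and the learner's random draws, $y_t$ has mean $f_t(x_t)$ and second moment at most $1$. In particular, the noise may be heavy-tailed.

At the start of round $t$, each expert $z\in[M]$ recommends an action $e^z_t\in\mathcal X$, which may depend on the past or on a context. The regret of group $j$ is
$$R_j(n)=\max_{z\in[M]}\sum_{t=1}^n\big(g_{t,j}(e^z_{t,S_j})-g_{t,j}(x_{t,S_j})\big).$$
Different groups may have different best experts. By choosing the experts suitably, we will also control the usual regret $R(n)=\sup_{x\in\mathcal X}\sum_{t\le n}(f_t(x)-f_t(x_t))$.

We write $\mathbb E_t$ for expectation given the past, $f_t$ and the recommendations of round $t$. We write $[u]_c$ for $u$ clipped to $[-c,c]$. For a confidence level $\delta\in(0,1)$, let $\Lambda=\log(8D^2Mn^2/\delta)$. We assume $n\ge\Lambda$, since our bounds are trivial otherwise.

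## 4 Method

As a first attempt, let each variable run its own bandit algorithm. Take two binary variables with $f(0,0)=0$, $f(1,1)=1/2$ and $f(0,1)=f(1,0)=-1$. If both always play $0$, neither has individual regret, but the pair has linear regret. The variables must therefore sometimes deviate together, and they should be joined when their effects fail to add up.

Splice maintains a partition of $[D]$ into *blocks*, starting from singletons. The smallest variable in a block is its *leader*.

**Probes.** In each round, every block $B$ independently draws an expert $J_B$ from its own distribution. Its *default* is $d_B=e^{J_B}_{t,B}$. A *probe* is a pair $\pi=(z,\ell)$ of an expert and a level $\ell\in\{0,\dots,L\}$, where $L=\lceil\log_2n\rceil$. Its rate and accuracy are
$$\rho_\ell=\frac{4^{-\ell}}{4kM},\qquad E_\ell=6k\sqrt{n\Lambda/\rho_\ell}=2^\ell\cdot12k^{3/2}\sqrt{Mn\Lambda}.$$
We also denote these by $\rho_\pi$ and $E_\pi$. A round runs probe $\pi$ with probability $\rho_\pi$. With the remaining probability $\rho_\star\ge2/3$, the round is *ordinary* and all blocks play their defaults.

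The *stand-in* of block $B$ for probe $(z,\ell)$ is $e^z_{t,B}$, until the block withdraws from that probe. To run a probe, we draw $\theta$ from the $k$-point Gauss–Legendre rule on $[0,1]$, viewed as a probability distribution. We then draw independent coins $\xi_B\sim\mathrm{Bernoulli}(\theta)$. A block plays its stand-in if it has one and $\xi_B=1$. Otherwise it plays its default.

**Statistics.** For the block $B$ with leader $i$, let $\chi_i=(\xi_B-\theta)/(\theta(1-\theta))$. When probe $\pi$ is run, we compute, for distinct leaders $i,i'$ and $o\in\{1,2\}$,
$$\hat\phi^\pi_{t,i}=\frac{y_t(1-\theta)\chi_i}{\rho_\pi},\qquad \hat\psi^{\pi,o}_{t,ii'}=\frac{y_t(1-\theta)^o\chi_i\chi_{i'}}{\rho_\pi}.$$
These are zero in all other rounds and for non-leaders. With $c_\pi=E_\pi/(2\Lambda)$, define for an interval $I$ of rounds
$$\Phi^\pi_B(I)=\sum_{t\in I}[\hat\phi^\pi_{t,i}]_{c_\pi},\qquad \Psi^{\pi,o}_{ii'}(I)=\sum_{t\in I}[\hat\psi^{\pi,o}_{t,ii'}]_{c_\pi}.$$
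The first measures what $B$ gains by taking part in the probe. The second measures the interaction of two blocks.

**Block learners.** Each block starts from the uniform distribution on $[M]$. After every round it updates its distribution by
$$p_{t+1}(z)=\Big(1-\frac1n\Big)\frac{p_t(z)e^{u_t(z)}}{Z_t}+\frac1{nM},\qquad u_t(z)=\begin{cases}[\eta X_t(z)+4\eta^2w_t(z)]_1&\text{if }\eta^2w_t(z)\le1/32,\\ 1&\text{otherwise,}\end{cases}\tag{1}$$
where $Z_t=\sum_zp_t(z)e^{u_t(z)}$, $\eta=\sqrt{\Lambda/(24Wn)}$, and
$$X_t(z)=\frac{\mathbf 1\{t\text{ ordinary}\}}{\rho_\star}\,y_t\Big(\frac{\mathbf 1\{J_B=z\}}{p_t(z)}-1\Big),\qquad w_t(z)=\frac2{p_t(z)},\qquad W=2M.\tag{2}$$

> **Algorithm 1: Splice.** For $t=1,\dots,n$:
>
> 1. Draw the defaults and the type of the round. Play $x_t$ and observe $y_t$.
> 2. Update the statistics and the block learners.
> 3. *Withdraw.* If $\Phi^\pi_B(I)<-6k^2E_\pi$, where $I$ is the lifetime of $B$ so far, then $B$ permanently gives up its stand-in for $\pi$.
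> 4. *Merge.* Whenever $|\Psi^{\pi,o}_{ii'}([1,t])|>E_\pi$, join the blocks of $i$ and $i'$ if they differ. A new block has a fresh learner and has not withdrawn from any probe. The counters $\Psi$ are never reset.

## 5 Main Results

**Expert advice.** Our main guarantee holds for arbitrary sets $\mathcal X_i$.

**Theorem 1 (Regret of Splice).** *With probability at least $1-\delta$, for every group $j$ and every $n'\le n$,*
$$R_j(n')\le260\,|S_j|\,k^{5/2}\sqrt{Mn\Lambda}.$$
*Each round takes $O(D^2+DM\log n)$ arithmetic operations.*

Nothing in this statement is exponential in the group size. Taking $k=D$ gives total regret $\tilde O(D^{7/2}\sqrt{Mn})$ for a completely arbitrary hidden partition. Variables outside the groups enter only through $\log D$. Restarting at powers of two removes the need to know $n$.

**Finite alphabets.** Call a subset of $[q]^D$ *covering* if every assignment to every $k$ coordinates occurs in one of its members. By a union bound, $M=\lceil q^k\log((Dq)^k/\delta)\rceil$ uniformly random points are covering with probability at least $1-\delta$. If we use them as constant experts, then $R(n)=\sum_jR_j(n)$, and Theorem 1 gives the following.

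**Corollary 2.** *Let $\mathcal X=[q]^D$ with $q\ge2$. With probability at least $1-2\delta$,*
$$R(n)=O\big(m\,k^{9/2}\sqrt{q^kn}\,\log(Dqn/\delta)\big).$$

The bound is nontrivial only when $q^k\le n$, and then $k\le\log_2n$. The overhead relative to $m\sqrt{q^kn}$ is therefore polylogarithmic in $Dn/\delta$, uniformly in $k$.

**Smooth rewards.** Appendix D extends the algorithm by letting the stand-ins adapt. Here constants may depend on $k$, the kernel and the norm bound $\beta$.

**Theorem 3 (Kernelized rewards).** *Let $\mathcal X=[0,1]^D$, and let every $g_{t,j}$ have RKHS norm at most a known $\beta$. There is an algorithm using $\tilde O(D^2)\,n^{O(k)}$ time per round for which, with probability at least $1-\delta$,*

- *$R(n)\le m\,n^{(\nu+k)/(2\nu+k)}\,\mathrm{polylog}(Dn/\delta)$ for the Matérn kernel with any smoothness $\nu>0$;*
- *$R(n)\le m\sqrt n\,(\log n)^{O(k)}\,\mathrm{polylog}(D/\delta)$ for the squared exponential kernel.*

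**Lower bounds.** The following bounds hold even if the learner knows the groups and the reward function is fixed.

**Proposition 4.** *Let $mk\le D$. The worst-case expected regret of every learner is $\Omega(\min\{n,m\sqrt{q^kn}\})$ on $[q]^D$. For Matérn rewards and large enough $n$, it is $\Omega(\min\{n,m\,n^{(\nu+k)/(2\nu+k)}\})$. With $M\ge2$ experts and $D$ singleton groups, it is $\Omega(\min\{n,D\sqrt{Mn}\})$.*

### 5.1 Proof Sketch

Fix a group $S$ with reward $g_t$. Interaction statistics across groups have mean zero, so $S$ remains a union of blocks. Define the *advantage* of an action for one block, and the *residual* of an action for the group, by
$$\mu_{t,B}(a_B)=\mathbb E_t\big[f_t(a_B,d_{-B})-f_t(d)\big],\qquad \mathrm{Res}_t(a)=g_t(a)-\mathbb E_tg_t(d_S)-\sum_{B\subset S}\mu_{t,B}(a_B).$$
For $a=e^z_{t,S}$, the expected regret in round $t$ splits as
$$g_t(a)-\mathbb E_tg_t(x_{t,S})=\underbrace{\sum_{B\subset S}\mu_{t,B}(a_B)}_{\text{(I)}}+\underbrace{\mathrm{Res}_t(a)}_{\text{(II)}}+\underbrace{\mathbb E_t\big[g_t(d_S)-g_t(x_{t,S})\big]}_{\text{(III)}}.\tag{3}$$

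**Block regret.** The block learners control term (I) on every interval of time (Lemma 5).

**Interaction regret.** The expected reward of a probe is a polynomial in $\theta$ of degree at most $k$. Its second-order Taylor remainder is term (II), and this remainder is a sum over pairs of blocks. So if no block of $S$ withdraws from $(z,\ell)$, the pair tests bound the sum of (II) by $4k^2E_\ell$ (Lemma 6). Consider the smallest such level $\ell$. If $\ell>0$, some block withdrew at level $\ell-1$, and by then it had outperformed expert $z$ by at least $4k^2E_\ell$. Its learner has small regret on the remaining interval, so this lead survives in (I) and cancels (II).

**Probing cost.** Term (III) is an exact sum of contributions from the blocks. Each block monitors its own contribution and withdraws before it becomes large.

### 5.2 Discussion

**Why pairs suffice.** Under uniform sampling, the parity of $k\ge3$ bits shows no pairwise signal. A probe moves all variables toward one common recommendation. Along this path, any gap between the joint effect and the sum of the individual effects must appear in second derivatives. Interactions that never appear are left unresolved at no further cost, so we need no assumption on signal strength.

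**Rate optimality.** Corollary 2 and the Matérn bound are minimax optimal up to logarithmic factors. We do not determine the right power of $k$ in Theorem 1, or of $\log n$ for the squared exponential kernel. All bounds are normalized by the scale of the total reward, and the groups must be disjoint and fixed over time.

## 6 Conclusion

We gave a polynomial-time algorithm for adversarial bandits with an unknown additive decomposition. For finite alphabets and Matérn kernels, not knowing the groups costs only logarithmic factors in regret, and the running time is nearly quadratic in the number of variables. The optimal dependence on the group size under expert advice remains open, as does the case of groups that change over time.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- A. Agarwal, A. Agarwal, L. Masoero, J. Whitehouse. Multi-armed bandits with network interference. NeurIPS, 2024.
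- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
- P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. COLT, 2008.
- A. Bogdanov, B. Wang. Learning and testing variable partitions. ITCS, 2020.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- T. Cai, H. Pu. Stochastic continuum-armed bandits with additive models. Ann. Statist., 2022.
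- A. Gleich, E. Laber, A. Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
- E. Han, I. Arora, J. Scarlett. High-dimensional Bayesian optimization via tree-structured additive models. AAAI, 2021.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- K. Kandasamy, J. Schneider, B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. ICML, 2015.
- D. Kleitman, J. Spencer. Families of $k$-independent sets. Discrete Math., 1973.
- Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.
- M. Omidvar, X. Li, Y. Mei, X. Yao. Cooperative co-evolution with differential grouping for large scale optimization. IEEE Trans. Evol. Comput., 2014.
- G. Owen. Multilinear extensions of games. Management Science, 1972.
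- P. Rolland, J. Scarlett, I. Bogunovic, V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. AISTATS, 2018.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- M. Sundararajan, K. Dhamdhere, A. Agarwal. The Shapley Taylor interaction index. ICML, 2020.
- G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.
- H. Tyagi, B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. WAOA, 2013.
- Z. Wang, C. Li, S. Jegelka, P. Kohli. Batched high-dimensional Bayesian optimization via structural kernel learning. ICML, 2017.
- J. Ziomek, H. Bou-Ammar. Are random decompositions all we need in high dimensional Bayesian optimisation? ICML, 2023.

## A Block Learner Analysis

Throughout the appendix, a variable outside all groups counts as a singleton group with zero reward. We state the first lemma for a general set of arms, so that Appendix D can reuse it.

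**Lemma 5 (Interval regret).** *Run (1) on a finite set $\mathcal Y$ in place of $[M]$, with $\log(n|\mathcal Y|)\le\Lambda$ and $W\ge1$. Let $\mu_t:\mathcal Y\to[-2,2]$ and $w_t$ be predictable, with $\sum_ap_t(a)\mu_t(a)=0$ and*
$$\mathbb E_tX_t(a)^2\le w_t(a),\qquad|\mathbb E_tX_t(a)-\mu_t(a)|\le\eta w_t(a),\qquad\sum_ap_t(a)w_t(a)\le W.\tag{4}$$
*Fix a round $t_0$. With probability at least $1-(|\mathcal Y|+1)e^{-\Lambda}$, for all $a$ and all intervals $I$ that start at $t_0$ and lie in the learner's lifetime,*
$$\sum_{t\in I}\mu_t(a)\le\mathcal R:=40\sqrt{Wn\Lambda}.$$

*Proof.* Write $v=\eta^2w_t(a)$. We claim that
$$\mathbb E_te^{-u_t(a)}\le e^{-\eta\mu_t(a)},\qquad \mathbb E_te^{u_t(a)}\le1+\eta\mu_t(a)+96v.$$
If $v\le1/32$, then $Y=\eta X_t(a)+4v$ satisfies $3v\le\mathbb E_tY-\eta\mu_t(a)\le5v$ and $\mathbb E_tY^2\le2v+32v^2\le3v$. Both claims follow by applying inequality (9) of Appendix F to $\pm Y$. If $v>1/32$, they follow from $u_t(a)=1$, $|\eta\mu_t(a)|\le1$ and $96v>3$.

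The second claim gives $\mathbb E_tZ_t\le\exp(96\eta^2W)$. By Ville's inequality and a union bound, with the stated probability,
$$\eta\sum_I\mu_t(a)\le\sum_Iu_t(a)+\Lambda,\qquad\sum_I\log Z_t\le96\eta^2Wn+\Lambda=5\Lambda.$$
By (1), $\log p_{t+1}(a)\ge\log p_t(a)+u_t(a)-\log Z_t-2/n$ and $p_{t_0}(a)\ge1/(n|\mathcal Y|)$. Telescoping gives $\sum_Iu_t(a)\le\Lambda+2+5\Lambda\le7\Lambda$. Hence $\sum_I\mu_t(a)\le8\Lambda/\eta\le\mathcal R$. ∎

The estimator (2) is unbiased for $\mu_t(z)=\mu_{t,B}(e^z_{t,B})$, because the defaults are independent across blocks. Its second moment is at most $\frac32(1/p_t(z)-1)$. Thus (4) holds, and $\mathcal R\le57\sqrt{Mn\Lambda}$.

## B Results on Probing

We have $\mathbb E[\chi_i^2\mid\theta]=1/(\theta(1-\theta))$. By Lemma 11, each $\hat\phi^\pi_{t,i}$ and $\hat\psi^{\pi,o}_{t,ii'}$ therefore has conditional second moment at most $\mathbb E\theta^{-2}/\rho_\pi\le8k^2/\rho_\pi$. Let $\mathcal E$ be the event on which the following hold.

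1. For each of these sequences and each interval, the sum of the clipped values is within $E_\pi$ of the sum of the conditional means.
2. The conclusion of Lemma 5 holds for every block contained in a group and every starting round.
3. For every group $j$ and every $n'\le n$, $\sum_{t\le n'}\big(\mathbb E_tg_{t,j}(x_{t,S_j})-g_{t,j}(x_{t,S_j})\big)\le\sqrt{2n\Lambda}$.

For item 1, Lemma 10 bounds the deviation by
$$\frac{8k^2n}{\rho_\pi c_\pi}+c_\pi\Lambda=\Big(\frac49+\frac12\Big)E_\pi.$$
There are $D^2$ sequences per probe, at most $Mn$ probes and $n$ starting rounds. Item 3 is the maximal Azuma–Hoeffding inequality, since each $g_{t,j}$ has range at most $2$. Altogether,
$$\mathbb P(\mathcal E^c)\le\big(2D^2Mn^2+Dn(M+1)+D\big)e^{-\Lambda}\le\delta.$$

The next lemma holds for any predictable choice of stand-ins. For the block $B$ with leader $i$, write $\phi^\pi_{t,B}=\mathbb E_t\hat\phi^\pi_{t,i}$.

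**Lemma 6 (Pair tests control all interactions).** *On $\mathcal E$, every block is contained in a group. Moreover, the following hold for each group $S$, probe $\pi$ and interval $I$.*

*(a) Suppose all blocks of $S$ have stand-ins for $\pi$ throughout $I$, and these form $a_t\in\mathcal X_S$. Then $|\sum_I\mathrm{Res}_t(a_t)|\le4k|S|E_\pi$.*

*(b) Suppose $B\subset S$ exists and has a stand-in $a_{t,B}$ for $\pi$ throughout $I$. Then*
$$\Big|\Phi^\pi_B(I)-\sum_I\phi^\pi_{t,B}\Big|\le E_\pi,\qquad\Big|2\Phi^\pi_B(I)-\sum_I\mu_{t,B}(a_{t,B})\Big|\le4kE_\pi.$$

*(c) Term (III) of (3) equals $-\sum_\pi\rho_\pi\sum_{B\subset S}\phi^\pi_{t,B}$, and $\phi^\pi_{t,B}=0$ when $B$ has no stand-in for $\pi$.*

*Proof.* **Step 1: merges are correct.** Suppose all blocks up to round $t$ lie within groups, and let $i,i'$ be leaders in different groups. Given $\theta$ and the defaults, $\chi_i$ and $\chi_{i'}$ are independent and centered. Each summand of the reward depends on at most one of their two coins. So $\hat\psi^{\pi,o}_{\cdot,ii'}$ has conditional mean zero up to round $t$, and item 1 gives $|\Psi^{\pi,o}_{ii'}([1,t])|\le E_\pi$. Hence no merge across groups occurs in round $t$, and the first claim follows by induction.

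**Step 2: pair statistics stay small.** A counter $\Psi^{\pi,o}_{ii'}$ changes by at most $E_\pi/2$ per round. Once its absolute value exceeds $E_\pi$, one of $i,i'$ permanently ceases to be a leader, and the counter freezes. It is therefore at most $3E_\pi/2$ in absolute value on prefixes, and at most $3E_\pi$ on intervals. By item 1, for all $i\ne i'$,
$$\Big|\sum_{t\in I}\mathbb E_t\hat\psi^{\pi,o}_{t,ii'}\Big|\le4E_\pi.\tag{5}$$

**Step 3: three identities.** Fix $t$ and $\pi$. Let each block $B\subset S$ independently play its stand-in with probability $\vartheta_B$ and its random default otherwise. Blocks without a stand-in always play the default. Let $F(\vartheta)$ be the resulting expectation of $g_t$.

The function $F$ is multilinear in at most $k$ variables. It satisfies $F(0)=\mathbb E_tg_t(d_S)$, and $\partial_BF(0)=\mu_{t,B}(a_{t,B})$ when $B$ has a stand-in.

Any function $G$ of the coin of block $B$ satisfies $\mathbb E[G(\xi_B)\chi_i\mid\theta]=G(1)-G(0)$. Multiplying by $\chi_i$ thus differentiates $F$ in $\vartheta_B$ and removes the rewards of all other groups. The quadrature rule is exact up to degree $2k-1\ge k$. So for blocks $B,B'\subset S$ with leaders $i,i'$,
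$$\phi^\pi_{t,B}=\int_0^1(1-\tau)\,\partial_BF(\tau\mathbf 1)\,d\tau,\qquad\psi^o_{BB'}:=\mathbb E_t\hat\psi^{\pi,o}_{t,ii'}=\int_0^1(1-\tau)^o\,\partial_B\partial_{B'}F(\tau\mathbf 1)\,d\tau.$$
Since $\partial_B^2F=0$, Taylor's formula and integration by parts give
$$F(\mathbf 1)-F(0)=\sum_B\partial_BF(0)+\sum_B\sum_{B'\ne B}\psi^1_{BB'},\tag{6}$$
$$2\phi^\pi_{t,B}=\partial_BF(0)+\sum_{B'\ne B}\psi^2_{BB'},\tag{7}$$
$$\mathbb E_\theta F(\theta\mathbf 1)-F(0)=\sum_B\phi^\pi_{t,B}.\tag{8}$$

For (a), sum (6) over $I$, index the blocks by their leaders, and apply (5) to each of the $|S|(|S|-1)$ ordered pairs. The first bound in (b) is item 1. The second then follows from (7) and (5), with error at most $2E_\pi+4(k-1)E_\pi$. Averaging (8) over the type of the round gives (c). If $B$ has no stand-in, then $\partial_BF=0$, so $\phi^\pi_{t,B}=0$. ∎

## C Proof of Regret Bound

*Proof of Theorem 1.* We work on $\mathcal E$. Fix a group $S$ of size $s$, an expert $z$ and a time $n'\le n$. All sums and lifetimes are cut off at $n'$. At most $2s-1$ blocks ever exist within $S$.

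**Terms (I) and (II).** Suppose a block $B\subset S$ withdraws from $(z,\ell)$ at the end of the initial part $I$ of its lifetime. By Lemma 6(b),
$$\sum_{t\in I}\mu_{t,B}(e^z_{t,B})\le-12k^2E_\ell+4kE_\ell\le-8k^2E_\ell.$$
This is impossible at level $L$, since $|\mu_{t,B}|\le2$ and $E_L>n$. Let $\ell^\star$ be the smallest level such that no block of $S$ withdraws from $(z,\ell^\star)$. By Lemma 6(a), term (II) sums to at most $4ksE_{\ell^\star}$.

To sum term (I), we group its summands by block. By Lemma 5, each block contributes at most $\mathcal R$. If $\ell^\star>0$, some block withdrew from $(z,\ell^\star-1)$. We split its lifetime at the withdrawal and apply Lemma 5 to the second part. Its contribution is then at most
$$-8k^2E_{\ell^\star-1}+\mathcal R=-4k^2E_{\ell^\star}+\mathcal R,$$
which cancels (II). In both cases, terms (I) and (II) together sum to at most $2s\mathcal R+4ksE_0$.

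**Term (III).** Up to and including the round in which $B$ withdraws from $\pi$, its counter is at least $-6k^2E_\pi-E_\pi/2$. By Lemma 6(b) and (c), the sum of $\phi^\pi_{t,B}$ over its whole lifetime is at least $-8k^2E_\pi$. Also,
$$\sum_\pi\rho_\pi E_\pi\le2M\rho_0E_0=\frac{E_0}{2k}.$$
So term (III) sums to at most $2s\cdot8k^2\cdot E_0/(2k)=8ksE_0$.

Adding item 3 of $\mathcal E$, we bound the regret of the group by
$$2s\mathcal R+12ksE_0+\sqrt{2n\Lambda}\le(114+144k^{5/2}+2)\,s\sqrt{Mn\Lambda}.$$

In each round, the learners take $O(DM)$ operations. Only the $O(D^2)$ counters of the selected probe change, and they can be created on first use. Initializing new blocks takes $O(DM\log n)$ operations. ∎

## D Results on Smooth Rewards

### D.1 Piecewise Polynomial Rewards

Let $\mathcal X_i=[h]\times[N]$, where the first entry is a *cell* and the second is a *position*. Fix $r$ with $2\le r\le N$. A function is *piecewise polynomial* if, on each product of cells, it is a polynomial of degree less than $r$ in each position. Put $H=h^k$ and $K=r^k$.

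**Proposition 7.** *Suppose each $g_{t,j}$ is uniformly within $\varepsilon\le\sqrt{H/n}$ of a piecewise polynomial. There are an absolute constant $C$ and an algorithm such that, with probability at least $1-3\delta$,*
$$R(n)\le m\sqrt{Hn}\,\big(K\log(DhNn/\delta)\big)^{C}.$$
*Each round takes $O(D^2)+D\cdot\mathrm{poly}\big((hN)^k,\log(Dn/\delta)\big)$ operations.*

We modify Splice as follows. Draw covering sets $\mathcal C\subset[h]^D$ and $\mathcal J\subset[r]^D$ as in Section 5. The probes are now triples $(c,\iota,\ell)\in\mathcal C\times\mathcal J\times\{0,\dots,L\}$. Their rates and accuracies are as before, with
$$M=|\mathcal C||\mathcal J|\ge H,\qquad\Lambda=\log\big(8D^2M(hN)^kn^2/\delta\big).$$
In particular, $\varepsilon n\le E_0$. The merge rule is unchanged, except that we refuse to create blocks larger than $k$. On $\mathcal E$ this exception never applies. It remains to replace the block learners and the withdrawal rule.

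**Block learners.** Block $B$ runs (1) on $\mathcal Y=\mathcal X_B$ and draws $d_B\sim p_t$. Let $\varphi(a)$ be the vector of cellwise monomials. Define
$$\Sigma=\mathbb E_{a\sim p_t}\varphi(a)\varphi(a)^\top,\qquad\kappa(a,a')=\varphi(a)^\top\Sigma^{-1}\varphi(a'),\qquad\lambda(a)=\kappa(a,a).$$
The matrix $\Sigma$ is invertible because $p_t$ has full support and $N\ge r$. Let $P(a)$ be the $p_t$-mass of the cell of $a$, and let $b=96KH$. In place of (2), we use
$$X_t(a)=\frac{\mathbf 1\{t\text{ ordinary}\}}{\rho_\star}\,y_t\big(\kappa(a,d_B)-1\big),\qquad w_t(a)=2\lambda(a)\big(1+bP(a)\big),\qquad W=4bK.$$

We check (4) for a block contained in a group.

- *Variance.* The kernel $\kappa$ reproduces piecewise polynomials, so $\mathbb E\kappa(a,d_B)=1$ and $\mathbb E\kappa(a,d_B)^2=\lambda(a)$. Hence $\mathbb E_tX_t(a)^2\le\frac32\lambda(a)$.
- *Bias.* The kernel vanishes across cells, so Cauchy–Schwarz gives $1\le\mathbb E|\kappa(a,d_B)|\le\sqrt{P(a)\lambda(a)}$. The function $\mu_{t,B}$ is within $\varepsilon$ of a piecewise polynomial. The bias is therefore at most $\varepsilon(1+\mathbb E|\kappa(a,d_B)|)\le2\varepsilon P(a)\lambda(a)$. This is at most $\eta w_t(a)$, because $\eta b=\sqrt{H\Lambda/n}\ge\varepsilon$.
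- *Total weight.* The sum of $p_t(a)\lambda(a)$ over one cell is $r^{|B|}\le K$. Hence $\sum_ap_t(a)w_t(a)\le2HK+2bK\le W$.

Lemma 5 thus applies with $\mathcal R\le66KE_0$. With the enlarged $\Lambda$, we still have $\mathbb P(\mathcal E)\ge1-\delta$.

**Stand-ins.** For each pair $(c,\ell)$, block $B$ keeps an active set $A$, which is initially the whole cell $c_B$. It operates in epochs.

At the start of an epoch, the block computes a *spanner* of $A$. This is a subset whose features form a basis of $\mathrm{span}\,\varphi(A)$ and represent each $\varphi(a)$, $a\in A$, with coefficients in $[-2,2]$. Such a subset exists and can be found in polynomial time [Awerbuch and Kleinberg, 2008]. Fix a map from $[r]^B$ onto the spanner. The stand-in for probe $(c,\iota,\ell)$ is the image of $\iota_B$. If $A$ is empty, there are no stand-ins and no further epochs. Set
$$Q=K\big(1+K\log_2(KN^{rk})\big),\qquad\Gamma_\ell=80k^3K^2Q\,E_\ell.$$

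An epoch $I$ ends as soon as $|\Phi_B^{(c,\iota,\ell)}(I)|>K\Gamma_\ell$ for some $\iota$. We then assign to each spanner point the value $2\Phi_B^{(c,\iota',\ell)}(I)$ for one $\iota'$ that uses this point, choosing the triggering $\iota$ for its own point. We extend these values to a function $\hat\mu$ on $A$ that is linear in $\varphi$. Finally, we delete from $A$ every point with $|\hat\mu(a)|>\Gamma_\ell$.

**Lemma 8 (Few epochs).** *Each triple $(B,c,\ell)$ has at most $Q$ epochs.*

*Proof.* Let $\mathrm{vol}(A)$ be the largest volume of a parallelepiped spanned by a basis taken from $\varphi(A)$. The features are integer vectors, so $1\le\mathrm{vol}(A)\le(KN^{rk})^K$.

Suppose a deletion step leaves a set $A'$ of the same rank. Expand the triggering point in a maximum-volume basis of $\varphi(A')$. We have $|\hat\mu|>2K\Gamma_\ell$ at this point and $|\hat\mu|\le\Gamma_\ell$ on $A'$, so some coefficient exceeds $2$ in absolute value. Exchanging that basis vector for the triggering point shows that $\mathrm{vol}(A)>2\,\mathrm{vol}(A')$. Each completed epoch therefore halves the volume or lowers the rank, and the rank is at most $K$. ∎

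**Lemma 9 (Deleted points have been outperformed).** *On $\mathcal E$, if $a$ is deleted at level $\ell$ after epoch $I$, then $\sum_I\mu_{t,B}(a)\le-69k^3K^2QE_\ell$.*

*Proof.* The spanner coefficients of $a$ have $\ell_1$-norm at most $2K$. Lemma 6(b) and the approximation assumption give
$$\Big|\hat\mu(a)-\sum_I\mu_{t,B}(a)\Big|\le8kKE_\ell+(1+2K)\varepsilon n\le11kKE_\ell.$$
Hence $|\sum_I\mu_{t,B}(a)|\ge69k^3K^2QE_\ell>\mathcal R$. By Lemma 5, the sum must be negative. ∎

*Proof of Proposition 7.* Assume that both sets are covering and that $\mathcal E$ holds. Fix a group $S$ and a point $a\in\mathcal X_S$, and choose $c\in\mathcal C$ such that $c_S$ is the cell of $a$. Let $\ell^\star$ be the smallest level such that no block $B\subset S$ ever deletes $a_B$ from its active set for $(c,\ell^\star)$. This level exists, because Lemma 9 rules out deletions at level $L$.

By Lemma 8, the horizon splits into at most $2kQ$ intervals on which the blocks of $S$ and their spanners for $(c,\ell^\star)$ are constant. Consider one such interval. Taking tensor products expresses the monomials of $a$ as a fixed combination of the monomials of products of spanner points. The coefficients have $\ell_1$-norm at most $\prod_B2r^{|B|}\le K^2$. Since $\mathcal J$ is covering, each such product is the joint stand-in of some probe.

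On the cell, $\mathrm{Res}_t$ is within $(k+1)\varepsilon$ of a polynomial of degree less than $r$ in each position. Lemma 6(a) therefore gives
$$\sum_{t\le n}\mathrm{Res}_t(a)\le2kQ\cdot K^2\cdot4k^2E_{\ell^\star}+(1+K^2)(k+1)\varepsilon n\le12k^3K^2QE_{\ell^\star}.$$

If $\ell^\star>0$, some block deleted $a_B$ at level $\ell^\star-1$. By Lemma 9, its advantage during that epoch cancels the last bound. We apply Lemma 5 before and after that epoch, and to all other blocks. Terms (I) and (II) of (3) then sum to at most $2k\mathcal R+12k^3K^2QE_0$, and the same bound holds if $\ell^\star=0$.

For term (III), Lemma 6(b) shows that the sum of $\phi^\pi_{t,B}$ over one epoch is at least $-K\Gamma_\ell-\frac32E_\ell\ge-2K\Gamma_\ell$. Summing over epochs, blocks and probes as in Appendix C bounds this term by $160k^3K^3Q^2E_0$.

It remains to add item 3 of $\mathcal E$ and sum over the groups. The stated bound follows because $rk\le K$, $Q=O(K^3\log N)$ and $E_0\le\sqrt{Hn}\,(K\log(DhNn/\delta))^{O(1)}$. Apart from the pair counters, all computations take place within single blocks, on sets of at most $(hN)^k$ points. ∎

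### D.2 Proof of Theorem 3

Consider a stationary kernel on $\mathbb R^s$, $s\le k$, with spectral probability measure $\varsigma$. A function of RKHS norm at most $\beta$ can be written as
$$g(x)=\int e^{\mathrm i\omega^\top x}v(\omega)\,d\varsigma(\omega),\qquad\|v\|_{L^2(\varsigma)}\le\beta.$$

**Matérn kernel.** Here $\varsigma$ has density of order $(1+\|\omega\|^2)^{-\nu-s/2}$. Take $r=\lfloor\nu\rfloor+2$. On a cube of side $1/h$, replace $e^{\mathrm i\omega^\top x}$ by its Taylor polynomial of degree $r-1$ if $\|\omega\|\le h$, and by zero otherwise. By Cauchy–Schwarz, the resulting polynomial has error
$$O(\beta)\Big(\int\min\{1,\|\omega\|/h\}^{2r}\,d\varsigma\Big)^{1/2}=O(h^{-\nu}).$$
This is at most $\sqrt{h^k/n}$ for a suitable $h=\Theta(n^{1/(2\nu+k)})$.

**Squared exponential kernel.** With lengthscale $l$, we have $\varsigma=\mathcal N(0,l^{-2}I)$. Take $h=1$ and expand around the center of the cube for all $\omega$. The error is at most
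$$\beta\,\frac{\sqrt{(2r-1)!!}}{r!}\Big(\frac{\sqrt k}{2l}\Big)^r\le\frac{\beta\,(k/2l^2)^{r/2}}{\sqrt{r!}},$$
which is at most $n^{-1/2}$ for some $r=O(\log n)$.

In both cases, the same representation gives $|g(x)-g(x')|=O(\|x-x'\|^\alpha)$, with $\alpha=\min\{\nu,1\}/2$ and $\alpha=1/2$ respectively. Restricting each variable to $N=\max\{r,\lceil n^{1/\alpha}\rceil\}$ equally spaced positions per cell therefore costs $O(m)$ regret. Proposition 7, with $\delta/3$ in place of $\delta$, completes the proof. ∎

## E Proof of Lower Bounds

We apply the standard argument [Auer et al., 2002, Scarlett et al., 2017] to each group.

*Proof of Proposition 4.* Let $\zeta_1,\dots,\zeta_V$, with $V\ge2$, be nonnegative functions of a group's variables with disjoint supports and maximum $1$. Set
$$\epsilon=\min\Big\{\frac1{2m},\ \frac14\sqrt{V/n}\Big\}.$$
Let $g_j=\epsilon\zeta_{v_j}$ for independent uniform indices $v_j\in[V]$, and add $\mathcal N(0,1/2)$ noise. The conditions of Section 3 hold.

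Fix $j$ and the indices of the other groups. Let $N_v$ count the rounds in which $x_{t,S_j}$ lies in the support of $\zeta_v$. Let $\mathbb P_v$ be the law of the interaction when $v_j=v$, and $\mathbb P_0$ its law when $g_j=0$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\epsilon^2\mathbb E_0N_v$. By the inequalities of Pinsker and Jensen,
$$\frac1V\sum_v\mathbb E_vN_v\le\frac nV+n\sqrt{\frac{\epsilon^2n}{2V}}\le\frac{3n}4.$$
Summing over the groups, the expected regret is at least $m\epsilon n/4=\min\{n/8,\ m\sqrt{Vn}/16\}$.

For finite alphabets, use the $V=q^k$ point indicators. For experts, use $D$ singleton groups with $\mathcal X_i=[M]$, experts $e^z=(z,\dots,z)$ and $V=M$. For Matérn rewards, use $V=h^k$ translates of a smooth bump of width $1/h$. Each has RKHS norm $O(h^\nu)$, so $\|g_j\|\le\beta$ when $h$ is a sufficiently small multiple of $n^{1/(2\nu+k)}$. ∎

## F Concentration and Quadrature Inequalities

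For every real $u$,
$$e^{[u]_1}\le1+u+u^2.\tag{9}$$
This is standard for $|u|\le1$. The right side is at least $3$ for $u>1$, and at least $1$ for $u<-1$.

**Lemma 10 (Clipped sums).** *Let $(Y_t)$ be adapted with $\mathbb E_tY_t^2\le\sigma^2$. Fix $c>0$ and $t_0$. With probability at least $1-2e^{-\Lambda}$, every interval $I\subset[n]$ starting at $t_0$ satisfies*
$$\Big|\sum_{t\in I}\big([Y_t]_c-\mathbb E_tY_t\big)\Big|\le\frac{n\sigma^2}c+c\Lambda.$$

*Proof.* For either sign, (9) shows that the running product of $\exp\big(\pm([Y_t]_c-\mathbb E_tY_t)/c-\sigma^2/c^2\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. ∎

The $k$-point Gauss–Legendre rule has positive weights and integrates polynomials of degree at most $2k-1$ exactly over $[0,1]$. Its nodes lie in $(0,1)$ and are the zeros of the shifted Legendre polynomial $P_k$. Normalized so that $P_k(0)=1$, this polynomial satisfies $|P_k|\le1$ and $|P_k'|\le k(k+1)$ on $[0,1]$ [Szegő, 1975].

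**Lemma 11.** *If $\theta$ is drawn from this rule, then $\mathbb E\theta^{-2}\le4k(k+1)\le8k^2$.*

*Proof.* The polynomial $U(\tau)=(1-P_k(\tau))/\tau$ has degree $k-1$ and equals $1/\tau$ at the nodes. Therefore
$$\mathbb E\theta^{-2}=\int_0^1U(\tau)^2\,d\tau\le\int_0^\infty\min\{k(k+1),\,2/\tau\}^2\,d\tau=4k(k+1).\qquad∎$$
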